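# Exact Hölder Exponents between Wasserstein Distances and Kernel Norms for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vayer and Gribonval showed that, on Gaussian mixtures with bounded parameters, the Wasserstein distance $W_p$ is controlled by a Matérn maximum mean discrepancy (MMD) raised to any power $\delta<1/(2p)$. We determine how far this exponent can be raised. When the covariance eigenvalues range over $[a,b]$ and the number of components is arbitrary, the threshold is the solution of
$$\delta-Z\big((1-\delta)K\big)=1/p,$$
where $Z$ is Jacobi's zeta function and $K$ the complete elliptic integral, both of modulus $a/b$. Matérn kernels achieve every smaller exponent, and explicit mixtures show that no bounded kernel achieves a larger one. We also find the threshold for $W_1$ with the Gaussian kernel, and the threshold between total variation and Hellinger distance. As an application, we obtain compressive learning guarantees without separation and the exact minimax exponents for learning these mixtures in $W_p$, with and without local privacy.

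## 1. Introduction

Kernel norms are convenient for comparing probability distributions, because they can be estimated at the parametric rate and approximated by short sketches. The risk of many learning tasks, however, is naturally controlled by a Wasserstein distance. Vayer and Gribonval (2023) connect the two through inequalities of the form
$$\forall \pi,\pi'\in\mathfrak S,\qquad W_p(\pi,\pi')\le C\,\|\pi-\pi'\|_\kappa^{\delta}, \tag{1}$$
where $\mathfrak S$ is a model set and $\delta\in(0,1]$. When (1) holds, $(\mathfrak S,W_p)$ is called *$(\kappa,\delta)$-embeddable*. In compressive statistical learning (CSL), this leads to a rate $n^{-\delta/2}$ from $n$ samples.

One of their main examples is the set of Gaussian mixtures with bounded parameters. With a Matérn kernel they obtain every $\delta<1/(2p)$ (Theorem 15 and Example 17). This suggests a learning rate close to $n^{-1/(4p)}$, provided that a suitable finite sketch exists (Section 4.3.3). Their upper bounds on $\delta$ use discrete measures or disjoint supports, and do not apply to this model set.

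We show that the best exponent depends only on $p$ and on the ratio between the extreme variances. For $p>1$ it lies strictly between $1/p$ and $1$. For example, when $p=2$, the exponent $0.25$ can be raised to about $0.566$ if the variances vary by a factor $2$, and to about $0.745$ if they vary by a factor $1.1$.

The exponent comes from an extrapolation problem. Along a line, the difference of two mixtures is essentially a Laplace transform in the variable $\|x\|^2/2$. A kernel norm controls its absolute size, whereas $W_p$ also depends on its size relative to the tails of the mixtures. We prove a sharp inequality between these two sizes by potential theory in a slit half-plane. The conformal map of that domain is the source of the elliptic functions.

**Organization of the paper.** Section 2 presents necessary conditions, matching sufficient conditions, and the case of the Gaussian kernel. Section 3 applies them to sketching and to minimax estimation. The longer proofs are in the appendices.

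### 1.1 Notations and Definitions

#### 1.1.1 The Model Set

Fix $d\ge1$, $R\ge0$ and $0<a<b$. We write $\mathfrak S$ for the set of mixtures $\int\mathcal N(\mathbf m,\Sigma)\,dP(\mathbf m,\Sigma)$ on $\mathbb R^d$, where $P$ is any probability measure on
$$\{(\mathbf m,\Sigma):\ \|\mathbf m\|\le R,\ aI\preceq\Sigma\preceq bI\}.$$
For $\pi,\pi'\in\mathfrak S$, we denote mixing measures by $P,P'$ and densities by $f,g$, and we put $h=f-g$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,R,a,b$, the kernel and the fixed exponents. They never depend on the mixtures.

#### 1.1.2 Distances

The distance $W_p$ uses the Euclidean norm. For a positive semi-definite (PSD) kernel $\kappa$, we set $\|\mu\|_\kappa^2=\iint\kappa\,d\mu\,d\mu$. If $\kappa(x,y)=\kappa_0(x-y)$ with $\kappa_0$ continuous and integrable, then
$$\|\pi-\pi'\|_\kappa^2=(2\pi)^{-d}\int\widehat{\kappa_0}\,|\hat h|^2 .$$
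For $q\ge1$ we also use
$$D_q(\pi,\pi')=\Big(\int\frac{|f-g|^q}{(f+g)^{q-1}}\Big)^{1/q}.$$
Thus $D_1$ is twice the total variation distance, and $H\le D_2\le\sqrt2H$ for the Hellinger distance $H=\|\sqrt f-\sqrt g\|_2$. Since $|f-g|\le f+g$, we have $D_p^p\le D_q^q\le 2$ for $q\le p$.

#### 1.1.3 Elliptic Functions and the Critical Exponent

Given a modulus $k\in(0,1)$, let $K,K',E$ be the usual complete elliptic integrals and $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ the Jacobi functions. The zeta function is
$$Z(w)=\int_0^w\operatorname{dn}^2-\frac EK\,w .$$
For $r\in(0,1]$, let $\Delta(k,r)$ be the solution $\delta\in(0,1]$ of $\delta-Z((1-\delta)K)=r$. By Lemma 10, the left side increases from $0$ to $1$ with derivative at least $1-k$, and $Z>0$ on $(0,K)$. Hence $\Delta$ is well defined, $\Delta(k,1)=1$, and
$$r<\Delta(k,r)<1,\qquad \Delta(k,r)\le \frac r{1-k}\qquad(0<r<1). \tag{2}$$
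For $k\le0$ we set $\Delta(k,r)=r$. Finally, for $1\le q\le p$, put
$$k_q=1-q\Big(1-\frac ab\Big),\qquad \delta_{q,p}=\Delta\Big(k_q,\frac qp\Big),\qquad \delta_p^*=\delta_{1,p}=\Delta\Big(\frac ab,\frac1p\Big).$$

## 2. Controlling Wasserstein Distances on Gaussian Mixtures

We compare $W_p$ with each $D_q$, $q<p$. The case $q=1$ governs kernel norms, and the case $q=2$ governs estimation from samples.

### 2.1 Necessary Conditions

Our first result constructs mixtures that are close in $D_q$ and comparatively far apart in $W_p$ (the proof is in Appendix A.2).

**Theorem 1.** *Let $1\le q<p<\infty$ and $\delta>\delta_{q,p}$. For every sufficiently small $\varepsilon>0$, there are $\pi,\pi'\in\mathfrak S$ with*
$$D_q(\pi,\pi')\le\varepsilon,\qquad W_p(\pi,\pi')\ge\varepsilon^\delta .$$
*Each is a mixture of $O(\log(1/\varepsilon))$ centered Gaussians with diagonal covariances.*

These pairs do not depend on a kernel, so they constrain all bounded kernels at once.

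**Corollary 2.** *Let $\kappa$ be a bounded measurable PSD kernel and let $\delta^*_p<\delta\le1$. Then $(\mathfrak S,W_p)$ is not $(\kappa,\delta)$-embeddable. Moreover, for large $J$, any constant for which (1) holds on mixtures with at most $J$ components is at least $e^{cJ}$.*

**Proof.** We have $\|\pi-\pi'\|_\kappa\le\sup_x\kappa(x,x)^{1/2}D_1(\pi,\pi')$. Apply Theorem 1 with $q=1$, an exponent in $(\delta_p^*,\delta)$, and $\log(1/\varepsilon)$ equal to a small multiple of $J$. ∎

### 2.2 Sufficient Conditions

We start by replacing $W_p$ with $D_p$.

**Lemma 3.** *For $1<p<\infty$, we have $W_p\lesssim D_p$ on $\mathfrak S$.*

**Proof.** Let $\bar\pi=(\pi+\pi')/2$ and $p'=p/(p-1)$. The comparison of Dolbeault et al. (2009), as stated by Goldfeld et al. (2024, Proposition 2.1), applies to two laws with finite $p$-th moments when one is absolutely continuous with respect to the other. It gives
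$$W_p(\pi,\bar\pi)\le p\,\sup\Big\{\int\psi\,d(\pi-\bar\pi):\ \psi\in C_c^\infty,\ \|\nabla\psi\|_{L^{p'}(\bar\pi)}\le1\Big\}.$$
Each Gaussian component $\nu$ satisfies the Poincaré inequality $\|\psi-\int\psi\,d\nu\|_{L^{p'}(\nu)}\lesssim\|\nabla\psi\|_{L^{p'}(\nu)}$, with a uniform constant.

Let $\psi_0$ be the Lebesgue average of $\psi$ on the unit ball. The density of $\nu$ is at least $c$ on this ball, so $|\psi_0-\int\psi\,d\nu|\lesssim\|\nabla\psi\|_{L^{p'}(\nu)}$. Therefore $\int|\psi-\psi_0|^{p'}d\nu\lesssim\int\|\nabla\psi\|^{p'}d\nu$. This inequality is linear in $\nu$, so it also holds for $\bar\pi$. Hölder's inequality now gives
$$\int(\psi-\psi_0)h\lesssim D_p\,\|\nabla\psi\|_{L^{p'}(\bar\pi)}.$$
Hence $W_p(\pi,\bar\pi)\lesssim D_p$, and likewise for $\pi'$. ∎

The main analytic tool is the following extrapolation inequality (proved in Appendix A.3).

**Proposition 4.** *Let $k,\delta\in(0,1)$, $\xi=(1-\delta)K$, $\Lambda>0$ and $\eta\in(0,\delta)$. For $\beta>0$ and a finite complex measure $\nu$ on $\{(t,\lambda)\in\mathbb R\times\mathbb C: k\beta\le t\le\beta,\ |\lambda|\le\Lambda\sqrt\beta\}$, define*
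$$F(\rho)=\int e^{-t\rho^2/2+\lambda\rho}\,d\nu,\qquad M(u)=\int e^{-tu}\,d|\nu| .$$
*There is $C=C(k,\delta,\Lambda,\eta)$ such that, for all $\rho\in\mathbb R$ and $u=\rho^2/2$:*

*(i)* $\ |F(\rho)|\le C\big(\sup_{|s|\le|\rho|}|F(s)|\big)^\delta M(u)^{1-\delta}\,e^{-\beta(Z(\xi)-\eta)u}$;

*(ii) if $M(0)\le1$, then* $\ |F(\rho)|\le C\|F\|_\infty^{\delta-\eta}\,e^{-\beta(k\operatorname{sn}\xi-\eta)u}$.

Without the factor $e^{-\beta Z(\xi)u}$, part (i) would be a geometric mean of two trivial bounds, and would only lead to the exponent $1/p$. With this factor we match Theorem 1 (see Appendix A.4).

**Theorem 5.** *Let $1\le q<p<\infty$ and $0<\delta<\delta_{q,p}$. Then $W_p\lesssim D_p\lesssim D_q^\delta$ on $\mathfrak S$.*

**Corollary 6.** *Let $\kappa(x,y)=\kappa_0(x-y)$ be a PSD kernel with $\kappa_0$ continuous and integrable. Assume that $\widehat{\kappa_0}>0$ and that $\log(1/\widehat{\kappa_0}(\omega))=o(\|\omega\|^2)$ at infinity. Then $(\mathfrak S,W_p)$ is $(\kappa,\delta)$-embeddable for every $p\ge1$ and $0<\delta<\delta^*_p$.*

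**Proof.** Let $\gamma\in(0,1)$. Hölder's inequality and $|\hat h(\omega)|\le2e^{-a\|\omega\|^2/2}$ give
$$\int|\hat h|^2\le\Big(\int\widehat{\kappa_0}|\hat h|^2\Big)^\gamma\Big(\int\widehat{\kappa_0}^{-\gamma/(1-\gamma)}|\hat h|^2\Big)^{1-\gamma}\lesssim\|\pi-\pi'\|_\kappa^{2\gamma}.$$
Since $|h(x)|\lesssim e^{-c\|x\|^2}$, Hölder's inequality also gives
$$D_1=\int|h|^\gamma|h|^{1-\gamma}\lesssim\|h\|_2^\gamma. \tag{3}$$
For $p>1$, apply Theorem 5 with $q=1$ and take $\gamma$ close to $1$. For $p=1$, use $W_1\le W_{\tilde p}$ and $\delta^*_{\tilde p}>1/\tilde p$, with $\tilde p>1$ close to $1$. ∎

Every Matérn kernel satisfies these assumptions. By Corollary 2, its threshold is the best possible among bounded kernels, whether translation-invariant or not.

### 2.3 The Gaussian Kernel

The Gaussian kernel is a usual choice for sketching mixtures (Keriven et al., 2018), and it falls just outside Corollary 6. It still controls $W_1$, with a threshold that depends on the bandwidth (see Appendix A.5).

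**Theorem 7.** *Let $\kappa(x,y)=\exp(-\|x-y\|^2/(4\sigma^2))$. With the modulus $k=(a+\sigma^2)/(b+\sigma^2)$, define $\delta_\sigma\in(0,1)$ by*
$$\operatorname{sn}\big((1-\delta_\sigma)K\big)=\frac{\sigma^2}{a+\sigma^2}.$$
*For $0<\delta<\delta_\sigma$, both $W_1$ and $D_1$ are $\lesssim\|\pi-\pi'\|_\kappa^\delta$ on $\mathfrak S$. For $\delta>\delta_\sigma$, the space $(\mathfrak S,W_1)$ is not $(\kappa,\delta)$-embeddable.*

For instance, $\sigma^2=a$ and $b=3a$ give $\delta_\sigma\approx0.686$. For $p>1$, Theorems 5 and 7 and Corollary 2 place the threshold of this kernel between $\delta_\sigma\delta_p^*$ and $\min(\delta_\sigma,\delta_p^*)$.

### 2.4 Conclusion and Related Works

The table gives the supremum of the valid exponents in each inequality on $\mathfrak S$. None of them depends on $d$ or $R$.

| Inequality | Threshold |
|---|---|
| $W_p\lesssim \mathrm{MMD}^\delta$, Matérn kernel or best bounded kernel | $\Delta(a/b,1/p)$ |
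| $W_1\lesssim \mathrm{MMD}^\delta$, Gaussian kernel | $\delta_\sigma$ |
| $H\lesssim \mathrm{TV}^\delta$ | $\Delta(a/b,1/2)$ |
| $W_p\lesssim H^\delta$, for $p>2$ | $\Delta(2a/b-1,2/p)$ |

#### 2.4.1 Comparing Distances between Mixtures

The closest work, besides that of Vayer and Gribonval (2023), concerns mixtures with a fixed common covariance. Answering a question of Jia et al. (2023), Jung and Gao (2026) prove $H\le\mathrm{TV}^{1-o(1)}$ for bounded location mixtures, and identify the order of the $o(1)$ term. The third row shows that any nontrivial interval of variances causes a polynomial loss, and determines that loss. It is consistent with their result, since $\Delta(k,r)\to1$ as $k\to1$.

For the Gaussian kernel, Pegoraro (2026) rules out all Hölder bounds on a class of smooth, bounded, compactly supported densities. Theorem 7 thus relies on the Gaussian form of the components. A separate literature studies Wasserstein distances between *mixing measures* (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our distances are between the mixtures themselves.

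#### 2.4.2 Analytic Extrapolation

Fractional stability exponents are known for the extrapolation of analytic, entire and completely monotone functions (Demanet and Townsend, 2019; Batenkov et al., 2019; Brown and Grabovsky, 2024). Our tools are classical. The conformal map is that of Zolotarev's problem (Akhiezer, 1990), and interpolation at points distributed according to a weighted potential follows Gonchar and Rakhmanov (1989). We use them to obtain a bound relative to the tail size $M(u)$, together with mixtures that show it gives the right exponent.

## 3. Application to Compressive Statistical Learning

In CSL, a sample is summarized by the average of a feature map $\Phi$. This average estimates the sketch $\mathcal A(\pi)=\int\Phi\,d\pi$. The *ideal decoder* returns an element of $\mathfrak S$ whose sketch is closest to the observed vector.

### 3.1 A Finite Sketch without Separation

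For $T\ge1$, consider the $m=O(T^{2d})$ frequencies $\omega\in T^{-1}\mathbb Z^d$ with $\|\omega\|_\infty\le T$, and let $\Phi(x)=m^{-1/2}(e^{-i\omega^\top x})_\omega$. The following is proved in Appendix B.1.

**Proposition 8.** *For all $\pi,\pi'\in\mathfrak S$,*
$$D_1(\pi,\pi')\le\sqrt m\,\|\mathcal A(\pi)-\mathcal A(\pi')\|_2+Ce^{-cT^2}. \tag{4}$$
*Given $n$ i.i.d. samples from $\pi\in\mathfrak S$, a sketch of size $O(\log^d n)$ and the ideal decoder $\hat\pi$ achieve $\mathbb E\,W_p(\hat\pi,\pi)\le n^{-\delta^*_p/2+o(1)}$, uniformly in $\pi$.*

Together with Theorem 5, inequality (4) gives the Hölder LRIP of Vayer and Gribonval for every $p$-Wasserstein regular task. It holds for any $\delta<\delta_p^*$, with constant $O(m^{\delta/2})$ and error $O(e^{-cT^2})$. The resulting rate exponent is at least twice the one they anticipated, and no separation or bound on the number of components is needed.

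### 3.2 Minimax Rates

We now compare this rate with the minimax risk $\inf_{\hat\pi}\sup_{\pi\in\mathfrak S}\mathbb E\,W_p(\hat\pi,\pi)$. We also consider the locally private model, where each observation is released through an $\alpha$-differentially private channel that may depend on earlier releases. The proof is in Appendix B.2.

**Theorem 9.** *(i) From $n$ i.i.d. samples, the minimax risk is $n^{-s+o(1)}$, where*
$$s=\begin{cases}1/2&\text{if }1\le p\le2,\\ \tfrac12\,\Delta(2a/b-1,\,2/p)&\text{if }p>2\text{ and }b<2a,\\ 1/p&\text{if }p>2\text{ and }b\ge2a.\end{cases}$$
*(ii) For fixed $\alpha>0$, the locally private minimax risk is $n^{-\delta_p^*/2+o(1)}$. It is achieved by adding noise to the sketch of Proposition 8.*

### 3.3 Discussion

The best rate exponent that (1) can certify is therefore exactly the minimax exponent under local privacy. For $1<p\le2$, it is strictly smaller than the exponent available from the raw data.

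Near-parametric Hellinger rates for such mixtures go back to Ghosal and van der Vaart (2001). Part (i) shows that they do not extend to $W_p$ when $p>2$. Block et al. (2022) found a related slowdown, also caused by tails, for smoothed empirical measures. Here the lower bound holds for every estimator.

## 4. Conclusion & Perspectives

We have determined the threshold exponent in (1) for Gaussian mixtures, optimized over all bounded kernels, and the associated learning exponents. Three questions remain. We do not decide whether the inequalities hold at the thresholds themselves. For the Gaussian kernel, our bounds match only when $p=1$. Finally, our lower bounds concern $W_p$, and a particular learning task may admit a better exponent.

## Appendix A. Proofs of Section 2

### A.1 Preliminaries

Fix a modulus $k$. Put $z(w)=k\operatorname{sn}w$ and $\Pi=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>0\}$. We use the following classical facts (Whittaker and Watson, 1927, Chapter XXII; Akhiezer, 1990).

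- The functions $z$ and $Z$ are meromorphic and real on $\mathbb R$. They satisfy $z(w+2iK')=z(w)$ and $Z(w+2iK')=Z(w)-i\pi/K$.
- In the strip $0\le\operatorname{Re}w\le K$, both have simple poles of residue $1$ at $iK'+2iK'\mathbb Z$, and no other pole.
- The map $z$ is conformal from the open strip, taken modulo $2iK'$, onto $\Pi\setminus[k,1]$. It sends the line $\operatorname{Re}w=K$ onto $[k,1]$ and the line $\operatorname{Re}w=0$ onto $i\mathbb R\cup\{\infty\}$. On both lines, $\operatorname{Re}Z=0$ away from the poles.

It follows that $V=z-Z$ is holomorphic near the closed strip and that $\operatorname{Re}V$ is $2iK'$-periodic. Moreover,
$$\operatorname{Re}V=0\ \text{ on }\operatorname{Re}w=0,\qquad \operatorname{Re}V=z\ \text{ on }\operatorname{Re}w=K. \tag{5}$$
For $0<\xi<K$, the set $\Gamma_\xi=z(\xi+i\mathbb R)$ is a Jordan curve in $\Pi$ surrounding $[k,1]$.

**Lemma 10.** *We have $Z(0)=Z(K)=0$ and $KZ'(K)\ge-k$. For $0<\xi<K$ and $0<|y|\le K'$,*
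$$Z''(\xi)<0,\quad z''(\xi)<0,\quad \operatorname{Re}Z(\xi+iy)>Z(\xi),\quad \operatorname{Re}z(\xi+iy)>z(\xi).$$

**Proof.** The endpoint values follow from $E=\int_0^K\operatorname{dn}^2$. Next,
$$-KZ'(K)=\int_0^Kk^2\operatorname{cn}^2\le k\int_0^K\operatorname{cn}\operatorname{dn}=k .$$
Also $Z''=-2k^2\operatorname{sn}\operatorname{cn}\operatorname{dn}$ and $\operatorname{sn}''=-\operatorname{sn}(\operatorname{dn}^2+k^2\operatorname{cn}^2)$. For $|y|<K'$, write $\operatorname{sn}(iy)=is$ with $s$ real. The addition formulas give
$$\operatorname{Re}\operatorname{sn}(\xi+iy)=\operatorname{sn}\xi\,\frac{\sqrt{(1+s^2)(1+k^2s^2)}}{1+k^2s^2\operatorname{sn}^2\xi},\qquad \operatorname{Re}Z(\xi+iy)=Z(\xi)+\frac{k^2s^2\operatorname{sn}\xi\operatorname{cn}\xi\operatorname{dn}\xi}{1+k^2s^2\operatorname{sn}^2\xi}.$$
Both inequalities follow. They remain strict in the limit $|s|\to\infty$, which is the case $|y|=K'$. ∎

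For $G$ holomorphic and $2iK'$-periodic near $\{0<\operatorname{Re}w\le K\}$, set
$$I[G]=\int_{-K'}^{K'}G(\xi+iy)\,dy .$$
By Cauchy's theorem, this does not depend on $\xi\in(0,K]$. We will use Laplace's method in the following form. Suppose that $S$ is real on $\mathbb R$, that $S'(\xi)=0$ and $S''(\xi)<0$, and that $\operatorname{Re}S(\xi+iy)>S(\xi)$ for $0<|y|\le K'$. If $A(\xi)\neq0$, then
$$\big|I[Ae^{-NS}]\big|\asymp N^{-1/2}e^{-NS(\xi)}\qquad(N\to\infty). \tag{6}$$

**Lemma 11.** *If $G:\mathbb R^d\to\mathbb C$ and each of its derivatives are bounded, then $|G(x)|\le C\|G\|_{L^1(B(x,1))}^\gamma$ for every $\gamma\in(0,1)$. The constant depends only on $d$, $\gamma$ and these bounds.*

**Proof.** Convolve with a kernel supported in a ball of radius $r\le1$, with integral one and vanishing moments of orders $1,\dots,j-1$. Taylor's formula gives $|G(x)|\lesssim r^{-d}\|G\|_{L^1(B(x,1))}+r^j$. Optimize in $r$ and take $j$ large. ∎

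### A.2 Proof of Theorem 1

By scaling, assume $a=1$. It suffices to treat $d=1$, since taking a product with $\mathcal N(0,I_{d-1})$ preserves $D_q$ and $W_p$. We may also assume $k_q>0$. Otherwise, decrease $b$ until $k_q$ is positive and small, and use (2).

All elliptic functions now have modulus $k_q$. Put
$$\theta=1-1/q,\qquad \delta_0=\delta_{q,p},\qquad \xi=(1-\delta_0)K,\qquad \ell=Z'(\xi).$$
Lemma 10 gives $1+\ell K>0$.

*The construction.* For large $N$, set $u=qN$ and $L=(1+\ell K)N$, and define
$$t(w)=\theta+\frac{z(w)}q,\qquad \Psi_N(w)=\exp\big(N[V(w)+\ell(w-K)-1]\big).$$
We restrict $N$ to an infinite arithmetic progression on which $N(\pi/K+2\ell K')\in2\pi\mathbb Z$. Then $\Psi_N$ is $2iK'$-periodic. Let
$$h_N(x)=I\big[e^{-tx^2/2}\,\Psi_N\big].$$

On the line $w=K+iy$, the function $t$ is even in $y$ and takes values in $[1/b,1]$. On this line we also have $\Psi_N(\bar w)=\overline{\Psi_N(w)}$ and, by (5), $|\Psi_N|=e^{-u(1-t)}$. Write $\varphi_t$ for the density of $\mathcal N(0,1/t)$, and put $m_N=\int h_N$. It follows that
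$$h_N-m_N\varphi_1=\int\varphi_t\,d\mu(t),\qquad \int e^{u(1-t)}\,d|\mu|(t)\le C, \tag{7}$$
for a real signed measure $\mu$ on $[1/b,1]$ with total mass zero.

Choose a constant $c_1>0$ such that $c_1\mu^+$ and $c_1\mu^-$ have mass at most $1/2$. Complete them to probability measures $P,P'$ by adding the same atom at $t=1$. The resulting mixtures $\pi,\pi'\in\mathfrak S$ satisfy
$$f-g=c_1(h_N-m_N\varphi_1),\qquad f+g\ge\varphi_1 .$$

*The bound on $D_q$.* Evaluate $h_N$ on the line $\operatorname{Re}w=\eta$, with $\eta>0$ small. By (5) and Lemma 10,
$$|h_N(x)|\le2K'e^{-L+C\eta N}e^{-(\theta+z(\eta)/q)x^2/2},$$
where $C$ does not depend on $\eta$. Integrating shows that $m_N\varphi_1$ obeys the same bound, up to a constant depending on $\eta$. Since $q\theta=q-1$, we obtain
$$D_q^q\le C_\eta\, e^{-qL+Cq\eta N}\int e^{-z(\eta)x^2/2}\,dx .$$
As $\eta$ is arbitrary, both $D_q$ and $|m_N|$ are at most $e^{-L+o(N)}$.

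*The bound on $W_p$.* Let $x_0=\sqrt{2u}$ and $\psi(x)=x(1-e^{u-x^2/2})\mathbf 1_{x\ge x_0}$. For $u\ge1$, this function is $(1+2u)$-Lipschitz. The Gaussian tail bound and (7) give
$$(\pi+\pi')([x_0,\infty))\le\int e^{-tu}\,d(P+P')\lesssim e^{-u}.$$
For any coupling $(X,Y)$, the difference $\psi(X)-\psi(Y)$ vanishes unless $\max(X,Y)\ge x_0$. Hölder's inequality therefore yields
$$\Big|\int\psi\,(f-g)\Big|\lesssim u\,e^{-u(1-1/p)}\,W_p(\pi,\pi'). \tag{8}$$

On the other hand, $\int\psi(x)e^{-tx^2/2}dx=e^{-tu}/(t(t+1))$. Hence
$$\int\psi\,h_N=e^{-u}\,I\Big[\frac{e^{-NS}}{t(t+1)}\Big],\qquad S(w)=Z(w)+\ell(K-w).$$
By the choice of $\ell$ and Lemma 10, estimate (6) applies at $\xi$. Since $Z(\xi)=\delta_0-q/p$, we have $NS(\xi)=\delta_0L-u/p$. Thus
$$\Big|\int\psi\,h_N\Big|\asymp N^{-1/2}e^{-u(1-1/p)}e^{-\delta_0L}.$$
The correction $m_N\int\psi\varphi_1=O(e^{-L-u+o(N)})$ is negligible. By (8), $W_p\gtrsim N^{-3/2}e^{-\delta_0L}$.

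*The number of components.* The map $t\mapsto\varphi_t\in L^1(\mathbb R)$ extends holomorphically to $\Pi$. By Bernstein's approximation theorem, it is within $Ce^{-cJ}$ of an $L^1$-valued polynomial of degree less than $J$, uniformly on $[1/b,1]$. By Carathéodory's theorem, each of $P,P'$ can be replaced by a probability measure with at most $J$ atoms and the same moments of order less than $J$.

This changes $f$ and $g$ by $O(e^{-cJ})$ in $L^1$. The integrand of $D_q^q$ is a Lipschitz function of $(f,g)$, so $D_q^q$ changes by $O(e^{-cJ})$. Lemma 3 gives $W_p\lesssim D_1^{1/p}$, so $W_p$ changes by $O(e^{-cJ/p})$. When $J$ is a large multiple of $N$, both estimates above are preserved.

Finally, given $\varepsilon$, take the smallest admissible $N$ with $L\ge(1+\eta)\log(1/\varepsilon)$, where $\eta>0$ is fixed and $(1+\eta)\delta_0<\delta$. ∎

### A.3 Proof of Proposition 4

A *Blaschke product* will mean a finite, possibly empty, product of factors $(\zeta-t)/(\zeta+t)$ with $t\in[k,1]$. Its modulus is at most one on $\overline\Pi$. We need two lemmas.

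**Lemma 12.** *Let $\mathcal C$ be a compact subset of the interior of $\Gamma_\xi$. Let $G(v)=\int e^{-\zeta v}d\tilde\nu(\zeta)$ for a finite complex measure $\tilde\nu$ on $\mathcal C$. For every Blaschke product $B$ and every $u\ge0$,*
$$|G(u)|\le C\max_{s\in\Gamma_\xi}\Big|\frac{e^{-us}}{B(s)}\Big|\,\Big(\|G\|_{L^2(\mathbb R_+)}+\int|B|\,d|\tilde\nu|\Big),$$
*where $C$ depends only on $\Gamma_\xi$ and $\mathcal C$.*

**Proof.** For $\zeta\in\mathcal C$, Cauchy's formula can be written as
$$e^{-u\zeta}=\frac1{2\pi i}\oint_{\Gamma_\xi}\frac{e^{-us}}{B(s)}\Big[\frac{B(s)-B(\zeta)}{s-\zeta}+\frac{B(\zeta)}{s-\zeta}\Big]ds .$$
Integrate against $\tilde\nu$. The second term in the bracket contributes at most $C\int|B|\,d|\tilde\nu|$.

The first term is a rational function of $\zeta$ that vanishes at infinity and has its poles in $\operatorname{Re}\zeta<0$. On $i\mathbb R$, its modulus is at most $2/|s-\zeta|$. By Plancherel's formula, it is the Laplace transform of a function $g_s$ with $\|g_s\|_{L^2(\mathbb R_+)}\le C$. Its integral against $\tilde\nu$ equals $\int_0^\infty g_sG$, and the Cauchy–Schwarz inequality concludes. ∎

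**Lemma 13.** *Let $j\in\{0,1\}$, $\ell>jZ'(K)$ and $\eta>0$. There are Blaschke products $(B_N)_{N\ge0}$, a neighborhood $\mathcal O$ of $[k,1]$ and a constant $C$ such that, for all real $N\geq0$,*
$$|B_N(z(w))|\ge C^{-1}e^{-N(j\operatorname{Re}V(w)+\ell\xi+\eta)}\quad\text{if }\operatorname{Re}w=\xi,$$
$$|B_N(\zeta)|\le Ce^{-N(j\operatorname{Re}\zeta+\ell K-\eta)}\quad\text{if }\zeta\in\mathcal O .$$

**Proof.** Define $U(z(w))=-\operatorname{Re}(jV(w)+\ell w)$. By (5), this function is continuous on $\overline\Pi\cup\{\infty\}$, vanishes on the boundary, and is harmonic off $[k,1]$. At $\zeta=z(w)$,
$$U(\zeta)+j\operatorname{Re}\zeta+\ell K=j\operatorname{Re}Z(w)+\ell(K-\operatorname{Re}w). \tag{9}$$
The right side vanishes on $[k,1]$. It is nonnegative nearby, by Lemma 10 and the assumption on $\ell$. Hence $U$ satisfies the local sub-mean inequality everywhere, and is subharmonic on $\Pi$.

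The Riesz decomposition (Ransford, 1995) and the maximum principle now give a finite positive measure $\varrho$ on $[k,1]$ such that
$$U(\zeta)=\int\log\Big|\frac{\zeta-t}{\zeta+t}\Big|\,d\varrho(t).$$
Choose $O(N)$ zeros for $B_N$ so that their counting measure, divided by $N$, converges weakly to $\varrho$. Then $N^{-1}\log|B_N|\to U$ locally uniformly on $\Pi\setminus[k,1]$. This proves the first bound.

For the second, choose $\xi'<K$ so close to $K$ that (9) is at most $\eta/2$ on $\Gamma_{\xi'}$. Apply the maximum principle to $B_N(\zeta)e^{jN\zeta}$ in the interior $\mathcal O$ of this curve. In both bounds, bounded values of $N$ only affect $C$. ∎

**Proof of Proposition 4.** By scaling, assume $\beta=1$. It suffices to prove the bounds for small $\eta$, with a loss $O(\eta)$ in the exponents. Put $\varepsilon=\|F\|_\infty$, which we may assume positive. We first prove (i) with $\varepsilon$ in place of the local supremum. The trivial bounds
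$$|F(\rho)|\le\varepsilon,\qquad |F(\rho)|\le e^{\Lambda|\rho|}M(u)\le Ce^{\eta u}M(u) \tag{10}$$
settle both parts when $|\rho|\le1$. Assume now that $|\rho|>1$.

*Removing the linear terms.* Write $F(\rho)=G_0(u)+G_1(u)/\rho$, where
$$G_0(u)=\tfrac12\big(F(\rho)+F(-\rho)\big),\qquad G_1(u)=\tfrac\rho2\big(F(\rho)-F(-\rho)\big).$$
Both $\cosh(\lambda\rho)$ and $\rho\sinh(\lambda\rho)$ are series $\sum_nc_nu^n$ with $|c_n|\le C^{n+1}/(2n)!$. For any $r\in(0,\eta]$, we have
$$u^n=\frac{n!}{2\pi i}\oint_{|s|=r}e^{su}s^{-n-1}ds .$$
Each series is therefore an integral of $e^{su}$ over this circle, against a density bounded by a constant $C_r$.

Substituting $\zeta=t+r-s$, we see that each function $G(v)=e^{-rv}G_i(v)$ has the form required by Lemma 12, with $\tilde\nu$ supported within distance $2r$ of $[k,1]$. Since $\operatorname{Re}\zeta\ge t$ and $|G_i(v)|\le(1+\sqrt{2v})\varepsilon$,
$$\int e^{-v\operatorname{Re}\zeta}\,d|\tilde\nu|\le C_rM(v)\quad(v\ge0),\qquad \|G\|_{L^2(\mathbb R_+)}\le C_r\varepsilon .$$
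We will use Lemma 13 for finitely many pairs $(j,\ell)$. Fix $r$ so small that this support lies inside $\Gamma_\xi$ and in all the corresponding neighborhoods $\mathcal O$.

*Part (ii).* Take $j=0$ and $\ell=1$. Lemmas 10, 12 and 13 give
$$|F(\rho)|\le Ce^{-(z(\xi)-\eta)u}\,e^{N(\xi+2\eta)}\big(\varepsilon+e^{-NK}\big).$$
Here $\varepsilon\le C$, because $M(0)\le1$. Choosing $N=K^{-1}\max(0,\log(1/\varepsilon))$ proves (ii).

*Part (i).* Take $j=1$ and $N=u$. Since $V-z=-Z$, the same lemmas give, for each fixed $\ell>Z'(K)$,
$$|F(\rho)|\le Ce^{u(\ell\xi-Z(\xi)+3\eta)}\big(\varepsilon+e^{-\ell Ku}M(u)\big). \tag{11}$$
Define $\ell_0$ by $M(u)=\varepsilon e^{\ell_0Ku}$. Up to a factor $Ce^{O(\eta)u}$, the desired bound is
$$\varepsilon^\delta M(u)^{1-\delta}e^{-Z(\xi)u}=\varepsilon\, e^{u(\ell_0\xi-Z(\xi))}=M(u)\,e^{-u(\ell_0(K-\xi)+Z(\xi))}.$$
There are three cases.

- If $\ell_0>Z'(0)$, concavity gives $\ell_0\xi\ge Z(\xi)$. The first bound in (10) suffices.
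- If $\ell_0<Z'(K)$, concavity gives $\ell_0(K-\xi)+Z(\xi)\le0$. The second bound in (10) suffices.
- Otherwise, apply (11) with some $\ell\in[\ell_0,\ell_0+\eta]$ taken from a fixed finite subset of $(Z'(K),\infty)$.

It remains to pass to the local supremum $\varepsilon_\rho=\sup_{|s|\le|\rho|}|F(s)|$, for arbitrary $\rho$. If $\varepsilon_\rho<\varepsilon$, then $|F|$ attains its maximum at some $\rho_1$ with $|\rho_1|>|\rho|$. Apply the inequality just proved at $\rho_1$. Since $M$ is nonincreasing and we may assume $\eta<Z(\xi)$, we get
$$\varepsilon^{1-\delta}\le CM(u)^{1-\delta}e^{-(Z(\xi)-\eta)u}.$$
Together with $|F(\rho)|\le\varepsilon_\rho^\delta\,\varepsilon^{1-\delta}$, this proves (i). ∎

### A.4 Proof of Theorem 5

The first inequality is Lemma 3. If $k_q\le0$, the second follows from $D_p\le D_q^{q/p}$. Assume $k_q>0$ and rescale so that $a=1$. Put $\varepsilon=D_q$ and $\theta=1-1/q$.

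Fix a unit vector $\mathbf e$. At the point $x=\rho\mathbf e$, the density of $\mathcal N(\mathbf m,\Sigma)$ equals its value at $0$ multiplied by $e^{-t\rho^2/2+\lambda\rho}$, where
$$t=\mathbf e^\top\Sigma^{-1}\mathbf e\in[k_1,1],\qquad \lambda=\mathbf e^\top\Sigma^{-1}\mathbf m\in[-R,R].$$
The value at $0$ is bounded above and below by positive constants. Let $u=\rho^2/2$ and $Q(u)=\frac12\int e^{-tu}\,d(P+P')$. Uniformly in $\mathbf e$,
$$e^{-u}\le Q(u)\le e^{-k_1u},\qquad e^{-C|\rho|}Q(u)\lesssim(f+g)(y)\lesssim e^{C|\rho|}Q(u)\quad\text{for }y\in B(x,1). \tag{12}$$

Hölder's inequality gives $\|h\|_{L^1(B(x,1))}\lesssim\varepsilon\,(e^{C|\rho|}Q(u))^\theta$. Fix $\gamma\in(0,1)$ and apply Lemma 11 with an exponent larger than $\gamma$. The extra power of $Q$ absorbs the power of $e^{C|\rho|}$, so
$$|h(\rho\mathbf e)|\lesssim\varepsilon^\gamma\, Q(\rho^2/2)^{\gamma\theta}\qquad\text{for all }\rho\in\mathbb R. \tag{13}$$

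Now fix $\rho\ne0$ and write $Q(u)=e^{-\tau u}$, where $\tau\in[k_1,1]$. Jensen's inequality gives $Q(v)\le e^{-\tau v}$ for $0\le v\le u$. Put
$$\chi=\gamma\theta\tau\in[0,\theta],\qquad F(s)=e^{\chi s^2/2}h(s\mathbf e).$$
By (13), $\sup_{|s|\le|\rho|}|F(s)|\lesssim\varepsilon^\gamma$.

The exponents of $F$ lie in $[k_1-\chi,1-\chi]$, and
$$\frac{k_1-\chi}{1-\chi}\ge\frac{k_1-\theta}{1-\theta}=k_q .$$
Proposition 4(i) therefore applies with modulus $k_q$ and $\beta=1-\chi\ge1/q$, and with $M(u)\lesssim e^{\chi u}Q(u)$. Using $e^{-u}\le Q(u)$, we obtain for $\eta<Z(\xi)$
$$|h(x)|\lesssim\varepsilon^{\gamma\delta}e^{-\chi\delta u}Q(u)^{1-\delta}e^{-(Z(\xi)-\eta)u/q}\le\varepsilon^{\gamma\delta}\,Q(u)^{\,1-\delta+\gamma\theta\delta+(Z(\xi)-\eta)/q}.$$

As $\gamma\to1$ and $\eta\to0$, the last exponent tends to $1-(\delta-Z(\xi))/q$. This exceeds $1-1/p$, because $\delta<\delta_{q,p}$. For $\gamma$ close to $1$ and $\eta$ small, (12) thus gives
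$$\frac{|h(x)|^p}{(f+g)(x)^{p-1}}\lesssim\varepsilon^{p\gamma\delta}e^{C\|x\|-c\|x\|^2}.$$
Integrating yields $D_p\lesssim\varepsilon^{\gamma\delta}$. Since $\varepsilon\le2$ and $\gamma\delta$ can be arbitrarily close to $\delta_{q,p}$, the theorem follows. ∎

### A.5 Proof of Theorem 7

Put $a_\sigma=a+\sigma^2$ and $b_\sigma=b+\sigma^2$, so that the modulus is $a_\sigma/b_\sigma$. Let $G(\omega)=\frac12\hat h(\omega)e^{-\sigma^2\|\omega\|^2/2}$. Then $\varepsilon:=\|\pi-\pi'\|_\kappa$ is a constant multiple of $\|G\|_2$.

*Exponents below $\delta_\sigma$.* Lemma 11 gives $\|G\|_\infty\lesssim\varepsilon^\gamma$ for every $\gamma<1$. For a unit vector $\mathbf e$, the function $\rho\mapsto G(\rho\mathbf e)$ has the form required by Proposition 4, with
$$t=\mathbf e^\top\Sigma\mathbf e+\sigma^2,\qquad\lambda=-i\,\mathbf e^\top\mathbf m,\qquad\beta=b_\sigma,\qquad M(0)\le1 .$$
If $\delta<\delta_\sigma$, then $\beta k\operatorname{sn}\xi=a_\sigma\operatorname{sn}\xi>\sigma^2$. For small $\eta$, Proposition 4(ii) gives
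$$|\hat h(\omega)|\lesssim\varepsilon^{\gamma(\delta-\eta)}e^{-c\|\omega\|^2}.$$
By Plancherel's formula and (3), we get $D_1\lesssim\varepsilon^{\delta'}$ for every $\delta'<\delta_\sigma$. The same holds for $W_1$, since $W_1\le W_p\lesssim D_1^{1/p}$ for every $p>1$.

*Exponents above $\delta_\sigma$.* It suffices to treat $d=1$, because taking a product with $\mathcal N(0,aI_{d-1})$ multiplies this MMD by a constant. Let $v(w)=a_\sigma\operatorname{sn}w-\sigma^2$, which takes values in $[a,b]$ on $\operatorname{Re}w=K$.

For $N$ a positive integer multiple of $\pi/K'$, let $\mu$ be the image of $\cos(Ny)\,dy$ on $[-K',K']$ under $y\mapsto v(K+iy)$. It has mass zero and total variation at most $2K'$. As in Appendix A.2, a fixed multiple $c_1\mu$ is the difference of two probability measures on the variance. The associated centered mixtures satisfy
$$\hat h(\omega)=c_1I\big[e^{-uv(w)+N(w-K)}\big],\qquad u=\omega^2/2 .$$
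Evaluating on $\operatorname{Re}w=\eta$ gives $|G(\omega)|\lesssim e^{-N(K-\eta)}e^{-ua_\sigma\operatorname{sn}\eta}$. Hence $\varepsilon\le e^{-NK+o(N)}$.

Now let $\xi=(1-\delta_\sigma)K$, so that $v(\xi)=0$, and choose $\omega$ with $u=N/v'(\xi)$. By Lemma 10, estimate (6) applies to $S(w)=v(w)/v'(\xi)+K-w$. It gives $|\hat h(\omega)|\asymp N^{-1/2}e^{-\delta_\sigma NK}$. Consequently,
$$W_1\ge|\hat h(\omega)|/|\omega|\gtrsim N^{-1}e^{-\delta_\sigma NK}.$$
This contradicts (1) for every $\delta>\delta_\sigma$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 8

Let $h_T(x)=\sum_{j\in\mathbb Z^d}h(x+2\pi Tj)$ and $\mathcal Q=[-\pi T,\pi T]^d$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|h\|_1\le\|h_T\|_{L^1(\mathcal Q)}+2\int_{\mathcal Q^c}|h|\le\Big(\sum_{\omega\in T^{-1}\mathbb Z^d}|\hat h(\omega)|^2\Big)^{1/2}+2\int_{\mathcal Q^c}|h| .$$
Both $h$ and $\hat h$ have uniform Gaussian decay. The last integral and the frequencies with $\|\omega\|_\infty>T$ therefore contribute $O(e^{-cT^2})$. This proves (4).

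Let $\mathbf s$ be the empirical sketch. Since $\|\Phi(x)\|_2=1$, we have $\mathbb E\|\mathbf s-\mathcal A(\pi)\|_2\le n^{-1/2}$. The ideal decoder exists by compactness and satisfies
$$\|\mathcal A(\hat\pi)-\mathcal A(\pi)\|_2\le2\|\mathbf s-\mathcal A(\pi)\|_2 .$$
Taking $T^2$ to be a large multiple of $\log n$ gives $\mathbb E\,D_1(\hat\pi,\pi)\le n^{-1/2+o(1)}$. Theorem 5 and Jensen's inequality conclude, with $p=1$ treated as in Corollary 6. ∎

### B.2 Proof of Theorem 9

*Upper bounds.* Apply (4) with $T^2$ a large multiple of $\log(1/\varepsilon)$, and cover the unit ball of $\mathbb C^m$. This shows that the logarithm of the $\varepsilon$-covering number of $\mathfrak S$ in $D_1$ is $O(\log^{d+1}(1/\varepsilon))$. The same bound holds in Hellinger distance, because $H^2\le D_1$.

The Le Cam–Birgé theorem (Birgé, 1983) states that a model with a Hellinger $\varepsilon$-cover of size $N$ admits an estimator in the model with $\mathbb E H^2\lesssim\varepsilon^2+(1+\log N)/n$. Thus $\mathbb E\,D_2(\hat\pi,\pi)\le n^{-1/2+o(1)}$. For $p\le2$, use $W_p\le W_2\lesssim D_2$. For $p>2$, use Theorem 5 with $q=2$, noting that $k_2=2a/b-1$.

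For (ii), each individual adds independent Laplace noise of scale $2\sqrt{2m}/\alpha$ to the $2m$ real coordinates of $\Phi(x)$. This channel is $\alpha$-differentially private. The averaged sketch has expected error $O(m/\sqrt n)$, so the proof of Proposition 8 applies.

*Lower bounds.* Suppose that the laws of the observed data under $\pi$ and $\pi'$ are within total variation distance $1/2$. Le Cam's two-point argument then gives a risk of at least $W_p(\pi,\pi')/4$.

Without privacy, this condition holds when $D_2(\pi,\pi')\le c/\sqrt n$. Under local privacy, the Kullback–Leibler divergence between the laws of the releases is at most $4n(e^\alpha-1)^2\,\mathrm{TV}(\pi,\pi')^2$ (Duchi et al., 2018). In that case $D_1(\pi,\pi')\le c/\sqrt n$ suffices.

Theorem 1 now proves (i) for $p>2$ and (ii) for $p>1$. In the remaining cases, use the two mixtures
$$(\tfrac12\pm\varepsilon)\,\mathcal N(0,aI)+(\tfrac12\mp\varepsilon)\,\mathcal N(0,bI),\qquad\varepsilon=c/\sqrt n .$$
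They satisfy $D_1\lesssim D_2\lesssim\varepsilon$ and $W_1\asymp\varepsilon$. ∎
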